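# Multi-Way Search with Item Categories: The Optimal Approximation Ratio in Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A user of an online catalog can be led to an item through a series of menus. Each menu shows $k$ item categories, and the user selects any one that contains the item, or reports that none does. Bhamidipati, Kveton, and Muthukrishnan showed how to find any of $n$ items in $\frac{e}{e-1}\ln(n-1)$ times the optimal worst-case number of questions $\mathsf{OPT}_k$, spending $O(km^2)$ time per question on $m$ categories. We give an algorithm `HalfGreedy` whose approximation ratio is at most the smallest of
$$1+\ln\frac{n-1}{\mathsf{OPT}_k},\qquad \ln\Delta+2,\qquad \ln n-2\ln\ln n+\ln\ln(k+1)+4,$$
where $\Delta$ is the size of the largest category. The entire search takes $O(mn)$ time, linear in the size of the item–category table. For every fixed $k$, the leading constants of $\ln n$ and $\ln\Delta$ cannot be reduced in polynomial time unless $\mathsf P=\mathsf{NP}$. For $k\le n$, the third bound is the worst-case ratio of our algorithm up to an additive constant.

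## 1 Introduction

Catalogs of movies, books, and music label their items with many overlapping categories, and a small screen can display only a few of them at once. A browsing interface must therefore decide which $k$ categories to offer next. The feedback is partial. A user who selects *Comedy* says nothing about the other categories on the screen.

Bhamidipati, Kveton, and Muthukrishnan (2013), henceforth BKM, formalized this task as *multi-way search*. Their algorithm `DoubleGreedy` asks at most $\mathsf{OPT}_k\frac{e}{e-1}\ln(n-1)$ questions. The logarithm is the price of choosing questions myopically. The factor $\frac e{e-1}$ is the price of approximating the best myopic question through maximum coverage. We know of no later improvement for general $k$. Each factor is optimal for the covering problem behind it (Feige 1998), so one might expect their product to be necessary.

We show that it is not. The analysis of BKM uses only one fact about the best question, namely that it eliminates at least $(N-1)/\mathsf{OPT}_k$ of the $N$ remaining items. We prove that a greedily built question achieves the same bound, with no loss. Instead of comparing it to the best single question, we compare it to a whole run of the optimal strategy. The last question of that run can separate at most $k+1$ items, and this slack pays for the error of greedy coverage.

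We make three contributions. First, we propose `HalfGreedy`, which compares only two candidate questions at each step and carries out the entire search in linear time.

Second, we prove the three bounds in the abstract (Theorem 1). When $\mathsf{OPT}_k\ge3$, the first is smaller than the bound $\ln(n-1)$ that BKM obtain with an exact oracle for the best question. The second is independent of the number of items. The third improves the second-order term of the bound of Dasgupta, Lee, and Long (2003) even for $k=1$.

Third, we prove matching lower bounds. For every fixed $k$, the ratios $(1-\varepsilon)\ln n$ and $\ln\Delta-O(\ln\ln\Delta)$ are NP-hard to achieve (Theorem 2). For $k\le n$, an exact oracle would improve our worst-case ratio by at most an additive constant (Theorem 3).

## 2 Minimal interaction search

We work in the model of BKM. The user never lies, but may select any displayed category that applies. Performance is measured in the worst case over both the target and these selections.

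### 2.1 Multi-way search problem

The *hypothesis space* $\mathcal H$ contains $n\ge2$ items. The *categories* are a list $S_1,\dots,S_m$ of subsets of $\mathcal H$. We let $\Delta=\max_i|S_i|$, and let $d$ be the largest number of categories that contain one item.

A *question* $\mathcal A=\{A_1,\dots,A_k\}$ consists of exactly $k\le m$ entries of the list. Entries may be empty or equal as sets. In particular, adding $k$ empty categories gives the variant where a question has at most $k$ categories.

The *version space* $U$ is initially $\mathcal H$. If the target lies in some $A_i$, the user answers with one such category and $U$ becomes $U\cap A_i$. Otherwise the user answers *Other* and $U$ becomes $U\setminus\bigcup_iA_i$. The search ends when $|U|=1$. The *minimum eliminated space* of a question is
$$f_U(\mathcal A)=\min\Big\{\min_i|U\setminus A_i|,\ \Big|U\cap\bigcup_iA_i\Big|\Big\}.$$

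We write $T=\mathsf{OPT}_k$ for the smallest worst-case number of questions of any strategy, and assume that it is finite. An algorithm has *ratio* $\beta$ if it always asks at most $\beta T$ questions.

Two simple facts are used throughout. First, a sequence of answers that leaves the version space nonempty is truthful for every item in that space. Second, the $k+1$ possible answers cover the version space. So a strategy that is sure to end within $r$ more questions has at most $(k+1)^r$ items left. In particular, $n\le(k+1)^T$.

## 3 Algorithm

Let $U$ be the version space and $N=|U|\ge2$. We call a category $S$ *light* if $|S\cap U|\le N/2$, and *heavy* otherwise. Order the categories by nondecreasing $|S\cap U|$, and let $\ell$ be the number of light ones. We consider two candidates.

The *covering question* exists when $\ell\ge k$. It is built in $k$ steps, each adding a new light category that contains the most uncovered items of $U$. Let $\gamma_1\ge\dots\ge\gamma_k$ be the numbers of newly covered items, and let $c=\sum_i\gamma_i$. If $\ell<k$, we set $c=0$.

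The *confirming question* exists when $\ell<m$. It consists of the first $k-1$ categories in the order and the heavy category $B$ in position $\max\{k,\ell+1\}$. Let $b=|U\setminus B|$. If $\ell=m$, we set $b=0$.

The algorithm asks the candidate that attains
$$g=\max\{b,c\}.$$
Proposition 3 shows that $g\ge1$, so this candidate exists. Ties in the order and in the greedy steps are broken arbitrarily.

**Algorithm 1** `HalfGreedy`

```
Inputs: hypothesis space H, m categories, question size k

if (some k categories of size at most 1 cover at least n - 1 items)
    ask them, and output the item that remains
U ← H
while (|U| > 1)
    compute the values b and c for U
    if (c ≥ b) ask the covering question
    else ask the confirming question
    update U according to the answer

Output: the item in U
```

The initial test succeeds exactly when $T=1$. The algorithm does not otherwise need to know $T$.

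## 4 Analysis

We state the main result first. It uses the notation
$$K=\ln(k+1),\qquad \Lambda=\frac{\ln^2n}{K},\qquad \rho(n,k)=\ln\frac n\Lambda=\ln n-2\ln\ln n+\ln\ln(k+1).$$

**Theorem 1.** *On every instance with $n\ge2$ and finite $\mathsf{OPT}_k$, algorithm* `HalfGreedy` *finds the target in $q$ questions, where*
$$q\le\mathsf{OPT}_k\cdot\min\Big\{1+\ln\frac{n-1}{\mathsf{OPT}_k},\ \ \ln\Delta+2,\ \ \rho(n,k)+4\Big\}.$$
*Given the list of categories of each item, the entire search takes $O(m+nd+kq)$ time, which is $O(mn)$.*

For example, the movie dataset of BKM has about 38,000 items. At $k=7$, their guaranteed ratio is about $16.7$. Since $T\ge\lceil\log_8n\rceil=6$, ours is below $9.8$.

The proof has three parts. We first relate the progress of one question to $T$ (Propositions 1–3). We then sum this progress in three ways (Section 4.1). Finally, we bound the computation time (Section 4.2).

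**Proposition 1.** *Every answer to the question asked in the while loop eliminates at least $\min\{g,N/2\}$ items.*

**Proof:** For the covering question, *Other* eliminates $c$ items, and any other answer leaves at most $N/2$. In the confirming question, no category has more items of $U$ than $B$. So answering with a category eliminates at least $b$ items. The answer *Other* eliminates $B\cap U$, which has more than $N/2$ items. ■

The next proposition compares one greedy question with several arbitrary ones. The term $-k$ is essential.

**Proposition 2.** *Suppose that $\ell\ge k$ and $\gamma_k\ge1$. For every integer $a\ge0$, any collection of at most $ak$ light categories covers at most $(a+1)c-k$ items of $U$.*

**Proof:** For $a=0$ the claim is $c\ge k$, which holds. Let $a\ge1$ and $\lambda=\gamma_k$, and let $j<k$ be the number of gains $\gamma_i$ that exceed $\lambda$. The gains are integers, so
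$$c\ge k\lambda+j\ge j\lambda+k,\tag{1}$$
where the second inequality is equivalent to $(k-j)(\lambda-1)\ge0$.

The first $j$ greedy steps cover $c-(k-j)\lambda$ items. After them, each light category has at most $\gamma_{j+1}=\lambda$ uncovered items. So the collection covers at most
$$c-(k-j)\lambda+ak\lambda=c+j\lambda+(a-1)k\lambda\le c+(c-k)+(a-1)c$$
items, by (1). ■

**Proposition 3.** *For every $U\subseteq\mathcal H$ with $N=|U|\ge2$ and every integer $1\le r\le T$,*
$$N\le(T-r+1)\,g+(k+1)^r-k.\tag{2}$$
*In particular, $r=1$ gives $g\ge(N-1)/T$.*

**Proof:** Fix the order of the categories, and the labels light and heavy, with respect to $U$. Run an optimal strategy from $\mathcal H$ against the following answerer. If the question contains a heavy category, the answer is the displayed category that comes last in the order. Otherwise the answer is *Other*.

An answer of the first kind names a category in position at least $\max\{k,\ell+1\}$. So it eliminates at most $b$ items of $U$. An answer of the second kind eliminates the union of $k$ light categories.

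Let $W_t$ be the set of items of $U$ that are consistent with the first $t$ answers. If the strategy ends or $W_t$ becomes empty, we stop the play and keep this set unchanged for all larger $t$. By the two facts in Section 2.1,
$$|W_{T-i}|\le(k+1)^i\qquad(0\le i\le T).$$

Suppose first that $\ell\ge k$ and $\gamma_k\ge1$. Let $a$ be the number of answers *Other* up to time $T-r$. By Proposition 2,
$$N-|W_{T-r}|\le(T-r-a)\,b+(a+1)c-k\le(T-r+1)\,g-k,$$
which gives (2).

In the remaining cases, every answer eliminates at most $g$ items of $U$. Indeed, if $\ell<k$, the answer is never *Other*. If $\ell\ge k$ and $\gamma_k=0$, all light categories together cover only $c$ items of $U$. Therefore
$$N\le(T-r+1)\,g+|W_{T-r+1}|\le(T-r+1)\,g+(k+1)^{r-1}.$$
This gives (2) because $(k+1)^{r-1}\le(k+1)^r-k$. ■

### 4.1 Number of questions

In this section we assume that $T\ge2$. Then $N/2\ge(N-1)/T$, and Propositions 1 and 3 show that
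$$\text{every answer eliminates at least }\max\{1,(N-1)/T\}\text{ items.}\tag{3}$$
In particular, the algorithm ends within $n-1$ questions, and so $T\le n-1$.

**Proposition 4.** *Suppose that the version space has $N$ items, and let $x\ge\max\{T,N-1\}$ be a real number. Then* `HalfGreedy` *asks at most $T(1+\ln(x/T))$ further questions.*

**Proof:** Give each integer $1\le i\le N-1$ the weight $\min\{1,T/i\}$. Charge a question that reduces the size from $N'$ to $N''$ to the integers $N'',\dots,N'-1$. By (3), their total weight is at least 1. Different questions are charged to disjoint ranges. So the number of questions is at most
$$\int_0^x\min\{1,T/u\}\,du=T\big(1+\ln(x/T)\big).\qquad■$$

The bound in terms of $\Delta$ rests on a tradeoff. A long initial run of answers *Other* is possible only if the categories that survive it are small, and then the rest of the search is short.

**Proposition 5.** *The number of questions satisfies $q\le T(\ln\Delta+2)$.*

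**Proof:** Let $U_t$ be the version space after $t$ questions. Choose the largest $t\in\{0,\dots,q-1\}$ such that each of the first $t$ questions was asked when no category was heavy, and was answered *Other*. Let $s=\max_i|S_i\cap U_t|$, attained by a category $S$. Since $|U_t|\ge2$ and $T$ is finite, $1\le s\le\Delta$.

We first bound $t$. The first $t$ questions are covering questions, and none of their categories meets $U_t$. So at each of their greedy steps, $S$ was available and had at least $s$ uncovered items. Together with (3), this shows that each of these questions eliminated at least $\max\{ks,(N-1)/T\}$ items, where $N$ is the size of the version space at the time.

For $U=\mathcal H$, we have $c\le k\Delta$, and either $b=0$ or $b<n/2<|B|\le\Delta$. Thus Proposition 3 gives $n-1\le Tk\Delta$. Charging as in Proposition 4, now with weights $\min\{1/(ks),T/i\}$, yields
$$t\le\int_0^{Tk\Delta}\min\Big\{\frac1{ks},\frac Tu\Big\}\,du=T\Big(1+\ln\frac\Delta s\Big).\tag{4}$$

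We claim that $q-t\le T(1+\ln s)$. If some category is heavy in $U_t$, then $|U_t|<2s$, and the claim is Proposition 4 with $x=Ts$.

Otherwise, by the maximality of $t$, question $t+1$ is either answered with a category or is the last question. In both cases $|U_{t+1}|\le s$. If $s=1$, then $q-t=1$. If $s\ge2$, Proposition 4 with $x=Ts/2$ gives
$$q-t\le1+T(1+\ln s-\ln2)\le T(1+\ln s),$$
because $T\ln2\ge1$. Adding the claim to (4) completes the proof. ■

The third bound uses (2) with a larger $r$. This accounts for the questions that even the optimal strategy needs at the end of its search.

**Proposition 6.** *The number of questions satisfies $q\le T(\rho(n,k)+4)$.*

**Proof:** Since $\ln n\le(4/e)n^{1/4}$ and $K\ge\ln2$, we have $\Lambda\le4\sqrt n$. Hence
$$\rho(n,k)+4\ge\tfrac12\ln n+2.\tag{5}$$
If $T>2\sqrt n$, the claim follows from (5) and Proposition 4 with $x=n-1$. So assume that $T\le2\sqrt n$, and let
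$$r=\Big\lceil\frac{\ln n}{4K}\Big\rceil,\qquad R=(k+1)^r-k,\qquad T'=T-r+1.$$
If $r=1$, then $R=1$ and $T'=T$. If $r\ge2$, then $r\le\ln n/(2K)$, so $R\le\sqrt n$ and $T\ge\ln n/K\ge2r$. In both cases $r\le T$, $R\le\sqrt n$, and $T'\ge2$.

By Proposition 1 and (2), every answer eliminates at least $(N-R)/T'$ items. So while $N-R$ is positive, each question multiplies it by at most $1-1/T'$. By the convexity of $1/u$,
$$-\ln(1-1/T')=\int_{T'-1}^{T'}\frac{du}u\ge\frac1{T'-1/2}.$$
Therefore at most $R+\sqrt n\le2\sqrt n$ items remain after $\lceil\frac12(T'-\frac12)\ln n\rceil$ questions. We apply Proposition 4 with $x=2\sqrt n$ to the rest of the search. Writing $y=\frac12(r-\frac12)\ln n$, we obtain
$$q\le1+\frac T2\ln n-y+T\Big(1+\ln\frac{2\sqrt n}T\Big).$$
Now use $y/T\ge1+\ln(y/T)$ and $y\ge\frac r4\ln n\ge\Lambda/16$ to get
$$\frac qT\le\frac12+\ln2+\ln n-\ln y\le\rho(n,k)+\frac12+\ln32<\rho(n,k)+4.\qquad■$$

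### 4.2 Computation time

A covering question may be computed and then discarded. This work is affordable because the question that is asked instead eliminates at least as many items.

**Proposition 7.** *Algorithm* `HalfGreedy` *can be implemented in $O(m+nd+kq)$ total time.*

**Proof:** The initial test takes $O(m+n)$ time once the category lists are built. It succeeds if and only if $k\ge n-1$, at least $k$ categories have size at most 1, and these categories together cover at least $n-1$ items.

We keep doubly linked lists of $U$ and of each $S_i\cap U$, with pointers from each item to its entries. We also keep the categories in an array sorted by the counts $|S_i\cap U|$, together with the first position of each count value, as in Batagelj and Zaveršnik (2003). These structures are built in $O(m+nd)$ time. Decreasing a count by one takes one swap and one boundary update. So deleting an item takes $O(d)$ time. The values $\ell$ and $b$ are read off in $O(1)$ time, and the confirming question in $O(k)$ time.

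To build the covering question, we temporarily delete each covered item from its light categories only. The light categories then stay in positions $1,\dots,\ell$, and the next greedy choice is in position $\ell$. If its count is zero, we complete the question with unchosen categories from the first $k$ positions. We then undo the deletions in reverse order. This takes $O(k+dc)$ time. If the subsequent answer eliminates $z$ items, Proposition 1 gives $z\ge\min\{c,N/2\}\ge c/2$. So the time is $O(k+dz)$.

To process the answer *Other*, we delete the items on the displayed lists in $O(k+dz)$ time. To process an answer $A$, we mark $A\cap U$ and scan $U$, in $O(|A|+dz)$ time. A category can be the answer only once, because a second such answer would eliminate nothing. Thus the terms $|A|$ sum to at most $nd$. The values $z$ sum to $n-1$, and the claim follows. ■

We can now combine the parts.

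**Proof of Theorem 1:** If $T=1$, the algorithm asks one question. All three bounds then hold, the last by (5). If $T\ge2$, they are Proposition 4 with $x=n-1$, Proposition 5, and Proposition 6. The time bound is Proposition 7. It is $O(mn)$ because $d,k\le m$ and $q<n$. ■

Our analysis also applies to the algorithms of BKM. Their *exact greedy algorithm* asks a question that maximizes $f_U$. Their `DoubleGreedy` tries each threshold $L\in\{|S_i\cap U|\}_i$ that admits at least $k$ categories with $|S\cap U|\le L$. It greedily covers $U$ with $k$ of those categories, and keeps the result with the largest $f_U$.

**Corollary 1.** *The first and third bounds on $q$ in Theorem 1 also hold for the exact greedy algorithm and for* `DoubleGreedy`.

**Proof:** If $\ell\ge k$, the largest light threshold produces a covering question. If $\ell<m$, then at the threshold $|B\cap U|$ the first greedy choice has exactly $|B\cap U|>N/2$ items of $U$, so the resulting question has $f_U=b$. Both algorithms therefore ask a question with $f_U\ge\min\{g,N/2\}$. This is the only property of the algorithm used in Propositions 4 and 6. If $T=1$, the threshold $L=1$ produces a question with $f_U=n-1$. ■

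## 5 Lower bounds

We first show that the leading terms in Theorem 1 are optimal among efficient algorithms. We then show that our third bound is tight for the greedy algorithms above.

### 5.1 Hardness of approximation

We use two results on set cover.

- For every $\varepsilon>0$, it is NP-hard to approximate set cover on $\nu$ elements within $(1-\varepsilon)\ln\nu$ (Dinur and Steurer 2014).
- There is a constant $C_0$ such that, for all sufficiently large $\Delta$, it is NP-hard to approximate set cover with sets of size at most $\Delta$ within $\ln\Delta-C_0\ln\ln\Delta$ (Trevisan 2001).

**Theorem 2.** *Fix $k\ge1$ and assume that $\mathsf P\ne\mathsf{NP}$. No deterministic algorithm that computes each question in polynomial time has*

*(a) ratio $(1-\varepsilon)\ln n$ on all instances with sufficiently large $n$, for a fixed $\varepsilon>0$; or*

*(b) ratio $\ln\Delta-(C_0+1)\ln\ln\Delta$ on all instances whose categories have size at most $\Delta$, for a sufficiently large fixed $\Delta$.*

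**Proof:** Let $\mathcal C$ be a family that covers a set $X$ of $\nu$ elements, and let $\tau$ be the size of its smallest cover. In both reductions, the items form disjoint copies of $X$. A *copied set* is a member of $\mathcal C$ inside one copy. We include $k$ empty categories and use them to fill up questions.

(a) Let $h=\lceil\log_2\nu\rceil$, and label the elements of $X$ with distinct $h$-bit strings. Take $M=h^2$ copies, so $n=M\nu$. For each copied set $C$, we include the category $\mathcal H\setminus C$. For each $j\le h$, we also include $\mathcal H\setminus C^j$, where $C^j$ consists of the elements of $C$ whose $j$-th bit is 1.

One strategy asks the complements of the sets of an optimal cover, one at a time and in every copy. When the answer is *Other*, the target lies in a known set $C$, and $h$ more questions determine its label. So $T\le M\tau+h$.

Now simulate the supposed algorithm. Answer with a nonempty displayed category if there is one, and with *Other* otherwise. Stop when at most one item remains. All answers except possibly the last are truthful for some item, so the number of questions is $q\le(1-\varepsilon)T\ln n$.

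Each answer eliminates a subset of one copied set. Adding one set for the last item, we obtain $q+1$ copied sets that cover all copies. Some copy is then covered by at most
$$\frac{q+1}M\le(1-\varepsilon)\Big(\tau+\frac1h\Big)\ln(h^2\nu)+\frac1{h^2}=(1-\varepsilon+o(1))\,\tau\ln\nu$$
sets. This cover is found in polynomial time. Instances with bounded $\nu$ can be solved exactly, so this contradicts the first result.

(b) Suppose that the sets in $\mathcal C$ have size at most $\Delta$. Let $M=\Delta^2$ and take $kM$ copies. The nonempty categories are the copied sets and all singletons. Asking an optimal cover of all copies, $k$ sets at a time, leaves at most $\Delta$ items after $M\tau$ questions. Singletons then finish the search. So $T\le M\tau+\Delta$.

Simulate an algorithm with ratio $\beta\le\ln\Delta$, and answer *Other* until at most one item remains. Every category lies in a copied set, so $q\le\beta T$ questions yield a cover of all copies by at most $kq+1$ copied sets. Some copy is covered by at most
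$$\frac{kq+1}{kM}\le\beta\tau+\frac{\beta\Delta+1}{\Delta^2}\le(\beta+1)\tau$$
sets. For the stated $\beta$ and large $\Delta$, this contradicts the second result. ■

In (a), the items do not depend on $k$. So the same proof applies when $k=k(n)\le n$ is any function computable in polynomial time.

### 5.2 Tightness of the analysis

The following instance adapts the familiar bad example for greedy set cover. Its nonempty categories remain heavy during the long part of the greedy search, so displaying several of them together gives no advantage.

**Theorem 3.** *For all sufficiently large $n$ and all $1\le k\le n$, there is an instance with $n$ items on which each of* `HalfGreedy`, `DoubleGreedy`, *and the exact greedy algorithm asks at least $(\rho(n,k)-7)\,\mathsf{OPT}_k$ questions in the worst case.*

**Proof:** Let $w=\lceil\Lambda\rceil$. Since $k\le n$, we have $\Lambda\ge\frac12\ln n$. So for large $n$, we have $w\ge9$ and $3w\le4\Lambda<n$.

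The items are $1,\dots,n$, and the *columns* are their residue classes modulo $w$. We also define disjoint *blocks*. Start with $N_1=n$, and as long as $N_j>w$, set
$$v_j=\lceil N_j/w\rceil,\qquad G_j=\{N_j-v_j,\dots,N_j\},\qquad N_{j+1}=N_j-v_j-1.$$
Let $J$ be the number of blocks. The values $v_j\ge2$ are nonincreasing, $|G_j|=v_j+1$, and
$$N_{j+1}\ge(v_j-1)w-v_j\ge w-2.\tag{6}$$
In particular, item 1 lies in no block. The categories are $k$ empty sets, the complements of the blocks, and the complements of all nonempty subsets of each column.

We first bound $T$. Asking the complements of the columns, one at a time, confines the version space to a column within $w$ questions. From then on, every proper subset of the version space is its intersection with some category. Splitting evenly into $k+1$ parts finishes the search in $\lceil\log_{k+1}n\rceil$ questions. Hence
$$T\le w+1+\frac{\ln n}K.$$

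Now let item 1 be the target. We claim that, while blocks remain, each question of any of the three algorithms removes exactly one largest remaining block. Suppose that this has held so far. Let $G_j$ be the first remaining block and $v=v_j$.

Since $U\subseteq\{1,\dots,N_j\}$, each column meets $U$ in at most $v$ items. Every removed block $G_i$ has $v_i\ge v$, so by (6) all of its items exceed $(v-1)w-v$. It follows that
$$|U|\ge(v-1)w-v\ge8v-9>2(v+1).$$
Thus every nonempty category is heavy, $c=0$, and $b=v+1$.

The maximum of $f_U$ is $v+1$. It is attained only by questions that contain a nonempty category, and whose nonempty categories are all complements of largest remaining blocks. All three algorithms attain it, by Proposition 1 and the proof of Corollary 1. The user answers with one of these complements, which proves the claim. So at least $J$ questions are asked.

Finally, $N_{j+1}+2w\ge(1-1/w)(N_j+2w)$ and $N_{J+1}\le w$. Therefore $3w\ge(1-1/w)^Jn$, which gives $J\ge(w-1)\ln\frac n{3w}$. We conclude that
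$$\frac JT\ge\Big(1-\frac{2+(\ln n)/K}{\Lambda}\Big)\ln\frac n{3w}\ge\ln\frac n{4\Lambda}-\frac{2\ln n}\Lambda-1\ge\rho(n,k)-7.\qquad■$$

## 6 Related work

The closest work is that of BKM. The model, the objective $f_U$, and the idea of covering greedily with categories below a size threshold are theirs. Our new ingredients are Propositions 2 and 3, which avoid the loss from approximate coverage, and the reduction of all thresholds to two candidates. Interactive content discovery was studied further by Wen et al. (2013) and Kveton and Berkovsky (2016).

For $k=1$, the problem is to build a binary decision tree of minimum height. Logarithmic guarantees for the greedy rule go back to Moshkov (1983) and Arkin et al. (1998). Dasgupta, Lee, and Long (2003) proved the bound $T(1+\ln(n/T))+1$, and showed that it cannot be significantly improved unless NP has $n^{O(\log\log n)}$-time algorithms. Together with $T\ge\log_2n$, their bound gives the ratio $\ln n-\ln\ln n+O(1)$. Our first bound extends theirs to all $k$, and our third doubles the second-order term for fixed $k$. The majority answerer in Proposition 3 and the charging in Proposition 4 are standard in this literature. So are reductions from set cover, for which see also Laber and Nogueira (2004).

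Several general frameworks assume an explicit list of questions. Guillory and Bilmes (2010) allow several valid answers to a question, as we do, but their greedy rule would have to optimize over all $\binom mk$ questions here. Szyfelbein (2026) gives a $3.65\log_2n$ worst-case ratio for explicitly listed partitions with costs. Chen and Krause (2013) build batches greedily with full feedback, and their average-case guarantee also contains a factor $\frac e{e-1}$.

Multi-way search in directed acyclic graphs was studied by Tao, Li, and Li (2019) and Lu et al. (2023). The tight bounds of the latter are stated in terms of the size and out-degree of the graph, whereas we compare with the optimum of each instance.

Finally, our bounds parallel those for greedy set cover. Proposition 5 is the analogue of the harmonic bound of Johnson (1974) and Lovász (1975). Proposition 6 and Theorem 3 are analogues of the tight analysis of Slavík (1997), who showed how a lower-order gain in each step changes the second term of the ratio.

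## 7 Conclusions

We determined the polynomial-time approximability of worst-case multi-way search to first order. Assuming $\mathsf P\ne\mathsf{NP}$, for every fixed $k$ the best ratio is $(1+o(1))\ln n$, and it is $(1+o(1))\ln\Delta$ when categories have size at most $\Delta$. One algorithm attains both in linear total time.

Our results are theoretical and assume truthful answers. The hardness results also concern only the leading terms. Theorem 3 shows that the three greedy algorithms cannot improve the term $-2\ln\ln n$, but it remains open whether a different polynomial-time algorithm can.
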